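# No Regrets, Revisited: A Short Proof and Exact Bounds for Continuous-Time Foschini–Miljanic Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter running the Foschini–Miljanic (FM) scheme steers its power toward the level that currently meets its SINR target. Stiakogiannakis, Mertikopoulos and Touati showed that, in continuous time, this scheme has bounded regret against each fixed power, for any positive initial power and any locally integrable evolution of the required level. We give a shorter proof of their bound, consisting of one comparison of coefficients and one change of variables. The same lines yield a second bound, and the smaller of the two is the exact worst-case regret. The argument also covers their adjusted dynamics for a power cap $P$, started strictly between $0$ and $P$. For these dynamics we recover the bound $P\log 2$ when the initial power is $P/2$. We also show that this constant, which their preprint states with no condition on the initial power, is valid precisely for initial powers in $[u_*P,\,P/2]$, where $u_*\approx 0.42$.**

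## I. Introduction

Distributed power control lets wireless links meet their quality of service (QoS) requirements using only local measurements. Its foundations were laid for static networks by Zander [1], Foschini and Miljanic [2] and Yates [3], and Holliday et al. [4] later treated stationary ergodic channels. When the channels follow no statistical law, there may be no limit to converge to. A natural criterion is then Hannan's *regret* [5], which compares the accumulated loss of a policy with that of a constant action.

Regret learning was applied to power control in static networks by Dams et al. [6]. For arbitrarily varying networks, Stiakogiannakis, Mertikopoulos and Touati [7] proved that the regret of the continuous-time FM dynamics against each fixed power is bounded by a constant. They also introduced an adjusted scheme for transmitters with a power cap.

Their proof has four steps. It writes the dynamics as a rescaled gradient flow, linearizes the loss by convexity, integrates in closed form, and removes the dependence on the terminal power by a separate estimate. With a power cap, the last step becomes an extremal problem for an entropy-like function. The general continuous-time analysis of Kwon and Mertikopoulos [8] also linearizes the loss, and then uses a regularizer, its conjugate and Fenchel's inequality.

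In this paper, we use the fact that the instantaneous regret and the FM velocity are both differences of two terms, one carrying the current power and the other the required power. Comparing their coefficients bounds the regret by an integral over power levels, in which the terminal power is dropped by a sign. The loss is never differentiated, the inequality $\log z\le z-1$ is used once, and the same two displays serve both dynamics.

The original proof is already brief, so the saving is modest. Moreover, one of the two comparisons available to us gives the same pointwise estimate as the convexity step of [7]. The other gives a bound that linearization cannot reach. Together they determine the worst-case regret exactly, for every positive initial power below the cap, if there is one. This also shows that the constant in the capped theorem of [7] needs a condition on the initial power.

The underlying principle is classical. Our integral is a storage function in the sense of Willems [9], and matching coefficients in an input-affine system is in the spirit of Hill and Moylan [10]. Storage functions were connected to regret in [11, 12], and the role of path-independent integrals is studied in [13]. Our second bound is a relative of the divergence bounds of Azoury and Warmuth [14] for forecasters that average past observations. None of these results is needed in the proofs.

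### Paper Outline

Section II recalls the model. Section III contains the short proof, its capped version and the matching lower bounds. Section IV gives numerical examples.

## II. System Model and Problem Formulation

We work in the model of [7] and fix one connection. Let $g(t)>0$ be its channel gain, $\sigma^2(t)+I(t)>0$ its noise plus interference, and $\gamma^*(t)\ge0$ its target signal to interference-plus-noise ratio (SINR). At transmit power $x$, its SINR is $\gamma(x;t)=g(t)x/(\sigma^2(t)+I(t))$. The target is therefore met with equality at the *required power*

$$
a(t)=\gamma^*(t)\,\frac{\sigma^2(t)+I(t)}{g(t)}\ge 0. \tag{1}
$$

Since $\gamma^*(t)/\gamma(x;t)=a(t)/x$, the loss function of [7] is

$$
\ell(x;t)=x\left(1-\frac{\gamma^*(t)}{\gamma(x;t)}\log x\right)=x-a(t)\log x, \tag{2}
$$

and the FM dynamics $\dot p=-p\,(1-\gamma^*/\gamma)$ become

$$
\dot p=a-p. \tag{FM}
$$

Under a power cap $P$, the adjusted dynamics of [7] are

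$$
\dot p=m(p)\,(a-p),\qquad m(x)=1-x/P. \tag{FM$'$}
$$

As in [7], we assume only that the loss stream is locally integrable in time, which means that $a$ is locally integrable. Our upper bounds hold along each realization of $a$, so the other users may react to the connection in any way.

Solutions are locally absolutely continuous and start at $p_0=p(0)>0$, with $p_0<P$ for (FM′). They remain in the same range. Indeed, under (FM′), the gap $y=P-p$ solves the linear equation $\dot y=-y(a-p)/P$ and keeps its sign. Under either dynamics we then have $\dot p\ge-p$, so $p(t)\ge p_0e^{-t}$.

The *cumulative regret* against a benchmark power $q$ (written $p^*$ in [7]) is

$$
\operatorname{Reg}(q;t)=\int_0^t\big[\ell(p(s);s)-\ell(q;s)\big]\,ds. \tag{3}
$$

The dynamics lead to *no regret* if $\limsup_{t\to\infty}t^{-1}\operatorname{Reg}(q;t)\le0$ for every admissible $q$ and every $a$. With the convention $0\log0=0$, (2) gives $\operatorname{Reg}(0;t)=\lim_{q\downarrow0}\operatorname{Reg}(q;t)$, possibly $-\infty$. Bounds at $q=0$ thus follow by taking limits, and we assume $q>0$ in the proofs.

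Finally, we write

$$
D(x,y)=x\log(x/y)-x+y \tag{4}
$$

for the unnormalized relative entropy, with $D(0,y)=y$ and $D(x,0)=\infty$ for $x,y>0$. The regret bound of [7, Theorem 1] is $R^*=D(q,p_0)$.

## III. Power Control and Regret Minimization

We treat the uncapped dynamics first and the capped dynamics second, and then show that the bounds obtained cannot be improved. Our first statement contains the main theorem of [7].

**Theorem 1.** *Let $a\ge0$ be locally integrable and let $p_0>0$. For all $q\ge0$ and $t\ge0$, the dynamics (FM) satisfy*

$$
\operatorname{Reg}(q;t)\le\min\{D(q,p_0),\,D(p_0,q)\}\le R^*. \tag{5}
$$

*In particular, they lead to no regret.*

*Proof:* Let $v(x)$ be either side of the inequality $1-q/x\le\log(x/q)$. Since $p$ and $a$ are nonnegative, for almost every $s$,

$$
\ell(p;s)-\ell(q;s)=p\Big(1-\frac qp\Big)-a\log\frac pq\;\le\;(p-a)\,v(p)=-v(p)\,\dot p. \tag{6}
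$$

Integrate and substitute $x=p(s)$. Since $v(x)$ has the sign of $x-q$,

$$
\operatorname{Reg}(q;t)\le\int_{p(t)}^{p_0}v(x)\,dx\le\int_q^{p_0}v(x)\,dx. \tag{7}
$$

The last integral is $D(q,p_0)$ for the first choice of $v$ and $D(p_0,q)$ for the second. ■

The substitution is the chain rule for absolutely continuous functions, so $p$ need not be monotone. The two integrals in (7) differ by $\int_q^{p(t)}v$, which is nonnegative on whichever side of $q$ the trajectory ends.

The bound (5) is unbounded as $q\to\infty$. A power cap removes this dependence on the benchmark, and it alters only the last equality in (6).

**Theorem 2.** *Let $a\ge0$ be locally integrable and let $0<p_0<P$. For all $q\in[0,P]$ and $t\ge0$, the dynamics (FM′) satisfy*

$$
\operatorname{Reg}(q;t)\le P\log\frac{P}{\min\{p_0,\,P-p_0\}}. \tag{8}
$$

*In particular, they lead to no regret, and the bound equals $P\log2$ when $p_0=P/2$.*

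*Proof:* Now $p-a=-\dot p/m(p)$ with $m(p)>0$, so (6) and (7) give, for either choice of $v$,

$$
\operatorname{Reg}(q;t)\le\int_q^{p_0}\frac{v(x)}{m(x)}\,dx. \tag{9}
$$

For $v(x)=1-q/x$, the integrand is $P(x-q)/\big(x(P-x)\big)$. If $q\le p_0$, it is at most $P/(P-x)$, so the integral is at most $P\log\big(P/(P-p_0)\big)$. If $q\ge p_0$, its absolute value is at most $P/x$, so the integral is at most $P\log(P/p_0)$. ■

*Remark 1.* Theorem 2 of the preprint [7] states the bound $P\log2$ with no condition on $p_0$. In that generality it is false, as Section IV shows by example. Its proof treats

$$
h(x)=q\log(x/P)+(P-q)\log(1-x/P)
$$

as convex with a minimum at $q$, whereas $h$ is concave with a maximum there. By (8), the no-regret conclusion of [7] and its uniformity in $q$ remain valid for every $p_0\in(0,P)$. The start $p_0=P$ must be excluded: it is a rest point, and the regret equals $tD(q,P)$ when $a\equiv q<P$.

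The rest of this section is not needed for Theorems 1 and 2. It shows that, for the better choice of $v$, their common argument loses nothing. To treat both dynamics together, set $m\equiv1$ for (FM). Let $W(q)$ be the supremum of $\operatorname{Reg}(q;t)$ over all $t\ge0$ and all locally integrable $a\ge0$.

**Theorem 3.** *Let $p_0,q>0$, with $p_0<P$ and $q\le P$ in the case of (FM′). Then*

$$
W(q)=
\begin{cases}
\displaystyle\int_q^{p_0}\frac{1-q/x}{m(x)}\,dx & \text{if } q\le p_0,\\[3mm]
\displaystyle\int_{p_0}^{q}\frac{\log(q/x)}{m(x)}\,dx & \text{if } q\ge p_0.
\end{cases} \tag{10}
$$

*The supremum is unchanged if $a$ is restricted to positive constants. For (FM), it equals $\min\{D(q,p_0),D(p_0,q)\}$.*

*Proof:* The upper bounds are (7) and (9). If $q=p_0$, the value $0$ is attained at $t=0$.

Otherwise, fix $y$ strictly between $p_0$ and $q$. Take a constant $a\in(0,q)$ if $q<p_0$, and a constant $a>q$ if $q>p_0$. On the closed segment between $p_0$ and $y$, the velocity $m(x)(a-x)$ is nonzero and points from $p_0$ to $y$. Hence $p$ reaches $y$ at a finite time $T$, and

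$$
\operatorname{Reg}(q;T)=\int_{p_0}^{y}\frac{x-q-a\log(x/q)}{(a-x)\,m(x)}\,dx. \tag{11}
$$

If $q<p_0$, let $a\downarrow0$, so that the integrand tends uniformly to $-(1-q/x)/m(x)$. If $q>p_0$, let $a\to\infty$, so that it tends uniformly to $\log(q/x)/m(x)$. Letting $y\to q$ gives (10).

For (FM), the value (10) is one of the two divergences, and by Theorem 1 it is at most the other. ■

*Remark 2.* Under (FM), the linearized regret used in [7] equals $\int_{p(t)}^{p_0}(1-q/x)\,dx$, which is exactly $R^*$ whenever $p(t)=q$. Bounding that quantity therefore cannot give the value (10), which is strictly smaller than $R^*$ for $q>p_0$.

**Corollary 1.** *For (FM′) with $u=p_0/P\in(0,1)$, the least regret bound valid for all $a$, $t$ and $q\in[0,P]$ is*

$$
P\max\Big\{\log\frac1{1-u},\ \Lambda(u)\Big\},\qquad \Lambda(u)=\int_u^1\frac{\log(1/z)}{1-z}\,dz. \tag{12}
$$

*Thus $P\log2$ is such a bound if and only if $u_*\le u\le1/2$, where $u_*$ is the unique solution of $\Lambda(u_*)=\log2$.*

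*Proof:* The first branch of (10) increases to $-P\log(1-u)$ as $q\downarrow0$. The second increases with $q$ and equals $P\Lambda(u)$ at $q=P$. This proves (12).

The function $\Lambda$ is continuous and strictly decreasing, with $\Lambda(0)=\pi^2/6>\log2$ and $\Lambda(1/2)<\int_{1/2}^1dz/z=\log2$. Hence $u_*$ exists, is unique and lies in $(0,1/2)$. The two entries of the maximum are at most $\log 2$ exactly when $u\le1/2$ and $u\ge u_*$, respectively. ■

## IV. Numerical Examples

The values below are evaluations of the formulas of Section III and involve no simulation.

Consider first (FM) with $p_0=1$. The constant $R^*$ is optimal for benchmarks below the initial power. Above it, $R^*$ grows like $q\log q$, while the exact worst case grows like $q$.

| $q$ | 0.1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Bound $R^*$ of [7] | 0.670 | 0.386 | 14.03 | 361.5 |
| Worst case $W(q)$ | 0.670 | 0.307 | 6.70 | 94.4 |

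Consider next (FM′), for which numerical evaluation of $\Lambda$ gives $u_*\approx0.42$. For an explicit violation of the bound $P\log2$, take a static link with $P=1$, $p_0=0.9$ and $a\equiv q=0.01$. Let $T$ be the time at which the power has fallen to $0.5$. Since $\log90<4.5$, (11) gives

$$
\operatorname{Reg}(q;T)=\int_{0.5}^{0.9}\Big(1-\frac{0.01\log(100x)}{x-0.01}\Big)\frac{dx}{1-x}
\ge\Big(1-\frac{0.045}{0.49}\Big)\log5>1.4>\log2.
$$

## V. Conclusions

The regret bound of [7] for the continuous-time FM dynamics follows from the comparison (6) and the substitution (7). These two steps also cover the capped dynamics started in $(0,P)$. For both schemes they give the exact worst-case regret, which is already approached by static channels. The argument relies on continuous time and exact SINR feedback, and we make no claim about sampled updates or noisy measurements.
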